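# Mode Mixing in Neural Operators: Irregular Domains, Polynomial Bases, and Conic Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral neural operator (NO) is diagonal in an orthogonal basis apart from its activation, which is therefore its only means of moving information between modes. On an irregular domain, a natural basis comes from applying Gram–Schmidt to the monomials. We ask when the activation actually mixes the modes of this basis. Call a set of modes *closed* if the activation preserves its span. We prove the following. (1) In every dimension, every closed set of full rank comes from a group of affine involutions of the domain. (2) A connected Lipschitz domain in the plane has further nontrivial closed sets if and only if it belongs to an explicit family of slices of conics. (3) On every other such domain, NOs without coordinate inputs approximate all continuous operators that respect constants and these involutions. We also determine the approximable operators on the exceptional domains. After a suitable rotation of the axes, ellipses are the only exceptions.

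## 1 Introduction

Neural operators (NOs) learn maps between function spaces, such as solution operators of partial differential equations. A layer of the Fourier NO [2] multiplies each Fourier coefficient by a trainable matrix, adds a pointwise linear map, and applies an activation. The framework of [1] replaces the Fourier basis by any orthogonal basis. For irregular domains, it proposes polynomials orthogonalized by Gram–Schmidt.

In this framework every linear operation acts on each mode separately, so all interaction between modes comes from the activation $\sigma$. Section 3 of [1] suggests that this interaction is complete, in that $\sigma(\cos kx)$ has no vanishing cosine coefficient. In fact periodicity confines its coefficients to the multiples of $k$, and no depth or width lets the network leave those modes.

For the cosine basis this trap is easy to see. The polynomial basis of an irregular domain has no formula, and traps need not come from symmetries: the Chebyshev polynomials of degree divisible by $k$ form one for every $k$, although an interval has only one nontrivial affine symmetry. This leads to our question. *On which domains does the activation mix the polynomial modes, and what can the NO then approximate?*

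We answer it completely for connected Lipschitz domains in the plane. In higher dimensions we classify the traps of full rank and show that generic domains have no nontrivial traps. The universality theorems in [3, 4, 5, 6] avoid the question by supplying positions or by coupling modes linearly. We treat the diagonal architecture itself and obtain conditions that are necessary and sufficient.

## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation**. Let $\Omega\subset\mathbb R^d$ be bounded, open and nonempty, and let $L^2(\Omega)$ refer to its uniform probability measure $\nu$. Put $R=\mathbb R[x_1,\dots,x_d]$ and $\mathbb N=\{0,1,\dots\}$. Fix a monomial order that refines total degree and has $x_1\prec\dots\prec x_d$. In the plane this is $1\prec x\prec y\prec x^2\prec xy\prec y^2\prec\cdots$. For polynomials, $g\preceq h$ compares leading monomials.

Gram–Schmidt gives an orthonormal basis $(\phi_\alpha)_{\alpha\in\mathbb N^d}$, where $\phi_\alpha$ has leading monomial $x^\alpha$ and $\phi_0=1$. Write $P_\alpha u=\langle u,\phi_\alpha\rangle\phi_\alpha$. The *active modes* of $u$ are the $\alpha$ with $P_\alpha u\ne0$. For $S\subset\mathbb N^d$, let $A_S=\operatorname{span}\{\phi_\alpha:\alpha\in S\}$, and let $V_S$ be its closure.

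**Problem Definition**. Let $\mathcal K\subset L^2(\Omega)$ be compact. A continuous operator $\mathcal G:\mathcal K\to L^2(\Omega)$ is *approximable* if it is a uniform limit on $\mathcal K$ of the NOs below. We want to characterize these operators.

### 2.2 Neural Operators and Their Symmetries

**Overall Model**. Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and not affine. An NO maps a scalar input $\hat u_0=f$ to a scalar output $u_L$ by
$$u_{l+1}=W_l\hat u_l+\sum_{|\alpha|\le N}B_{l,\alpha}P_\alpha\hat u_l+b_l,\qquad \hat u_l=\sigma(u_l)\quad(l\ge1).\tag{1}$$
The depth, the widths and $N$ are arbitrary. This is the model of [1] with constant biases $b_l$ added, so all our obstructions also apply to that model.

**Symmetries**. Let $\Gamma$ be the group of affine maps $T$ that preserve $\nu$ and are triangular, meaning that $x_i\circ T$ depends only on $x_1,\dots,x_i$. Composition with $T$ is orthogonal and triangular in the basis $(\phi_\alpha)$, so $\phi_\alpha\circ T=\pm\phi_\alpha$. Thus $\Gamma$ embeds in $\{\pm1\}^d$. For a subgroup $H\le\Gamma$, put
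$$S_H=\{\alpha:\phi_\alpha\circ T=\phi_\alpha\text{ for all }T\in H\}\supset2\mathbb N^d.$$

**Universality**. Call $\mathcal G$ *admissible* if it maps the constants in $\mathcal K$ to constants, and if $\mathcal G(f\circ T)=\mathcal G(f)\circ T$ whenever $T\in\Gamma$ and $f,f\circ T\in\mathcal K$. Every NO is admissible. We say that NOs are *universal on $\Omega$* if every continuous admissible operator on every compact set is approximable.

## 3 Theory

A set $S\subset\mathbb N^d$ is *closed* if $\sigma(u+b)\in V_S$ for all $u\in V_S$ and $b\in\mathbb R$. Every NO then maps $V_S$ into itself. The *rank* of $S$ is the dimension of its linear span. The sets $\{0\}$ and $S_H$ are closed, of ranks $0$ and $d$. Closedness turns out not to depend on the activation.

**Proposition 3.1.** *$S$ is closed if and only if $A_S$ is an algebra containing $1$. In that case $S=\Lambda\cap\mathbb N^d$ for a subgroup $\Lambda\le\mathbb Z^d$, the algebra $A_S$ is finitely generated, and the orthogonal projection $E$ onto $V_S$ is a conditional expectation satisfying*
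$$Eg\in R\quad\text{and}\quad Eg\preceq g\qquad\text{for all }g\in R.\tag{2}$$
*Conversely, every conditional expectation satisfying (2) arises from a closed set.*

The proofs are in Appendix A.

### 3.1 Closed Sets of Full Rank

For the uniform measure there is no analogue of the Chebyshev traps, on any domain.

**Theorem 3.1.** *(Full rank) For every bounded open $\Omega\subset\mathbb R^d$, the closed sets of rank $d$ are exactly the sets $S_H$ with $H\le\Gamma$.*

The conditional expectation averages over finite fibres, with weights given by a rational function $w$. The proof bounds the mean square of $1/w$ over large balls in $\mathbb C^d$. This forces the weights to be equal, and then forces the fibres to be orbits of an affine group.

### 3.2 Closed Sets in the Plane

In the plane only rank one remains. A *conic slab* is a domain
$$\Omega=\{t_-<\xi<t_+,\ \ \eta^2<Q(\xi)\},\tag{3}$$
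where $Q$ is a polynomial positive on $(t_-,t_+)$ and, for some $\lambda,\mu\in\mathbb R$, one of the following holds:

- (I) $\xi=x$, $\eta=y+\lambda x+\mu$, and $\deg Q\le2$.
- (II) $\xi=y+\lambda x$, $\eta=x+\mu$, and $\deg Q\le1$.

Examples are all ellipses, triangles with a vertical side, trapezoids with vertical bases, and segments of a parabola with vertical axis.

**Theorem 3.2.** *(Planar classification) Let $\Omega\subset\mathbb R^2$ be bounded and connected, with Lipschitz boundary. A closed set of rank one exists if and only if $\Omega$ is a conic slab. The corresponding algebras are exactly:*

1. *$\mathbb R[\xi]$, for each representation (3);*
2. *$\mathbb R[(\xi-c)^2]$, for each representation in which $Q$ is symmetric about $c=(t_-+t_+)/2$.*

The domain may have holes, and no algebraicity is assumed. A priori the algebra is $\mathbb R[p]$ with $p$ of arbitrary degree. The main work is to show that the level curves of $p$ are straight.

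### 3.3 Approximation Power of NOs

**Theorem 3.3.** *(Approximable operators) Let $\mathcal G:\mathcal K\to L^2(\Omega)$ be continuous.*

*(a) In any dimension, suppose that the active modes of each nonconstant $f\in\mathcal K$ span $\mathbb R^d$. Then $\mathcal G$ is approximable if and only if it is admissible.*

*(b) Let $\Omega$ be as in Theorem 3.2. Then $\mathcal G$ is approximable if and only if it is admissible and, for each representation (3), maps the functions of $\xi$ in $\mathcal K$ to functions of $\xi$. In particular, NOs are universal on $\Omega$ if and only if $\Omega$ is not a conic slab.*

For $d=1$ the hypothesis in (a) always holds. In higher dimensions it is unnecessary on typical domains.

**Proposition 3.2.** *For every $d$, there is a countable intersection of open dense sets of smooth bounded domains, in the $C^\infty$ topology, on which $\{0\}$ and $\mathbb N^d$ are the only closed sets. On these domains, every continuous operator that maps constants to constants is approximable.*

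## 4 Implication and Application of the Theory

**Choice of Axes**. A conic slab other than an ellipse has a vertical side, or a parabolic boundary arc with vertical axis. Its boundary supplies only finitely many such directions. Hence, on a connected planar Lipschitz domain that is not an ellipse, all but finitely many rotations of the axes before Gram–Schmidt give universality. On an ellipse no rotation does.

**Smooth Domains**. Every conic slab other than an ellipse has corners. Among connected planar $C^1$ domains, universality therefore fails exactly on ellipses.

**Inputs Near a Trap**. For $1$-Lipschitz $\sigma$, the generalization bound of [1] involves the Lipschitz bound $C=\prod_l\max_\alpha\{\|B_{l,\alpha}+W_l\|_2,\|W_l\|_2\}$. An NO $\Psi$ preserves $V_S$ for closed $S$, so
$$\operatorname{dist}(\Psi(f),V_S)\le C\operatorname{dist}(f,V_S).$$
Suppose an input lies within $\delta$ of $V_S$ and its label lies at distance $c$. Fitting it to accuracy $c/2$ forces $C\ge c/(2\delta)$.

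## 5 Related Work

**Universality of NOs**. The theorem of [3] uses position-dependent biases, and that of [4] uses positional encodings. The Chebyshev NO of [5] has banded spectral matrices. The recent theorem of [6] needs no coordinate inputs and covers polynomial bases on Lipschitz domains, but it generates positions by off-diagonal couplings. Both [4] and [6] note that the diagonal Fourier NO is translation equivariant. These works do not determine the closure of (1).

**Separation and Approximation**. Lemma A.2 adapts the Stone–Weierstrass method for equivariant networks [8, 9]. Invariant $\sigma$-algebras play a similar role for graphons [10]. On finite graphs, spectral networks can have obstructions beyond symmetry even when the spectrum is simple [7]. Our contribution is the classification in Theorems 3.1 and 3.2.

**Orthogonal Polynomials**. In one variable, closed sets for general weights arise from the polynomial mappings of Geronimo and Van Assche [11]. Koornwinder [12] studies quadratic mappings in two variables. Closed sets are also the idempotent solutions of the Lancaster problem, which asks for Markov operators diagonal in a polynomial basis [13]. Bakry, Orevkov and Zani [14] classify planar domains with a diffusion operator having polynomial eigenfunctions. Mendes and Radeschi [15] recover geometric quotients from polynomial algebras stable under the Laplacian, using averaging operators. These two are the closest results in spirit, but both assume a compatible differential operator, which we do not have.

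## 6 Examples

The examples are exact calculations. The first measures the obstruction, and the others test the hypotheses.

### 6.1 Poisson's Equation on the Disc

On the unit disc, the solution of $-\Delta u=x$ with zero boundary values is $u=x(1-x^2-y^2)/8$. By Theorem 3.3, the outputs of NOs on the input $x$ form a dense subset of the functions of $x$. On each vertical chord, $u$ is proportional to $1-v^2$ with $v$ uniform on $(-1,1)$. This has mean $2/3$ and second moment $8/15$. The infimum of the relative $L^2$ error over all NOs is therefore
$$\Big(1-\frac{4/9}{8/15}\Big)^{1/2}=\frac1{\sqrt6}\approx0.41.$$
On $\{x^2+y^2+\varepsilon x^4<1\}$, the group $\Gamma$ consists of the four sign changes, which commute with the Laplacian. For every $\varepsilon>0$, the infimum for the same problem is $0$.

### 6.2 A Disconnected Domain

Let $\Omega=\{2<x^2-y<4,\ |y+1|<2|x|\}$, which has two components. Given $x^2-y=t$, we have $x=s+U$ and $y=2sU+U^2$. Here $s=\pm\sqrt t$ has a uniform sign, and $U$ is independent and uniform on $(-1,1)$. The conditional mean of $x^iy^j$ is a polynomial in $t$ of degree at most $(i+j)/2$, so (2) holds. Thus $\mathbb R[x^2-y]$ is a trap with curved fibres, and Theorem 3.2 needs connectedness.

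### 6.3 Higher Dimensions

For any bounded open convex set $C=-C$ in $\mathbb R^{d-1}$, let $\Omega=\{|x_1|<1,\ (x_2,\dots,x_d)\in\sqrt{1-x_1^2}\,C\}$. Given $x_1$, a monomial of degree $n$ in the other variables has mean zero for odd $n$, and mean proportional to $(1-x_1^2)^{n/2}$ for even $n$. So (2) holds. For $d\ge3$, the exceptional domains thus depend on infinitely many parameters.

## 7 Conclusion

On connected planar Lipschitz domains, only constants, triangular affine symmetries and conic slabs prevent the activation from mixing the polynomial modes. These three obstructions determine exactly what the NO can approximate. In every dimension, symmetries account for all traps of full rank. We have not classified the traps of intermediate rank for $d\ge3$, and we give no approximation rates.

## A Proof of Theory

We use the theorem of [16]: for continuous nonpolynomial $\sigma$, the span of the functions $t\mapsto\sigma(wt+b)$ is dense in $C(J)$ for every compact interval $J$.

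### A.1 Proof of Proposition 3.1

Let $S$ be closed. Taking $u=0$ gives $1\in V_S$. Polynomials are bounded on $\Omega$, so [16] gives $u^2\in V_S\cap R=A_S$ for $u\in A_S$. Hence $A_S$ is an algebra.

Conversely, the $L^2$ closure of a unital algebra of bounded functions is $L^2(\mathcal F)$, where $\mathcal F$ is the $\sigma$-algebra it generates. So $S$ is closed and $E$ is a conditional expectation. Property (2) holds because $E$ is diagonal.

Leading monomials show that $S+S\subset S$. If $\beta\in\mathbb N^d$ and $\alpha,\alpha+\beta\in S$, then
$$\langle\phi_\alpha\phi_{\alpha+\beta},\phi_\beta\rangle=\langle\phi_\alpha\phi_\beta,\phi_{\alpha+\beta}\rangle\ne0,$$
so $\beta\in S$. Thus $S=(S-S)\cap\mathbb N^d$. This semigroup is finitely generated by Gordan's lemma. The corresponding $\phi_\alpha$ generate $A_S$, by induction on the leading monomial.

Finally, a conditional expectation satisfying (2) has a symmetric triangular matrix, so it is diagonal. Its range is stable under $u\mapsto\sigma(u+b)$. $\square$

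### A.2 Proof of Theorem 3.1

Let $S$ be closed of rank $d$. Complexify $R$, $A=A_S$ and the $A$-linear map $E$.

**Step 1: The fibres.** Choose $n\ge1$ such that $a_i=\phi_{ne_i}\in A$ for all $i$. The leading monomial of $a_i$ is $x_i^n$, so division with remainder shows that $R$ is a finite $A$-module. For the same reason, the top homogeneous parts of the $a_i$ generate an ideal of finite codimension, so their only common zero is $0$. Hence $\max_i|a_i(z)|\asymp|z|^n$ for large $z\in\mathbb C^d$.

If $g\in R$ and $bg=a$ with $a,b\in A$ and $b\neq0$, then $bEg=a$, so $g\in A$. Thus $A=R\cap\operatorname{Frac}A$ is integrally closed. We obtain a finite map $\pi:\mathbb C^d\to X=\operatorname{Spec}A$ onto a normal variety. Let $m$ be its degree.

The map $E$ extends to a $\operatorname{Frac}A$-linear functional on $\operatorname{Frac}R$. The trace form is nondegenerate, so $Eg=\operatorname{Tr}(wg)$ for a rational function $w\ne0$.

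Choose a hypersurface $Y\subset X$ such that $X\setminus Y$ is smooth, $\pi$ is unramified over it, and $w$ has no zeros or poles outside $\Delta=\pi^{-1}Y$. Off $\Delta$, the fibre through $z$ consists of points $T_1z=z,\dots,T_mz$, where the $T_j$ are locally defined biholomorphisms. We have
$$Eg(z)=\sum_jw(T_jz)\,g(T_jz),\qquad |T_jz|\le C(1+|z|).\tag{4}$$

**Step 2: The weights are equal.** For almost every $z\in\Omega$, the conditional law $\kappa_z$ of $\nu$ given $\pi$ is carried by $\Omega\cap\pi^{-1}(\pi z)$. By (4) and polynomial interpolation, $\kappa_z=\sum_jw(T_jz)\delta_{T_jz}$. In particular, all $T_jz$ are real and lie in $\Omega$.

Take a real ball in $\Omega\setminus\Delta$ so small that its images under the $T_j$ are disjoint. For a Borel subset $B$, the identity $\langle1_B,E1_{T_jB}\rangle=\langle E1_B,1_{T_jB}\rangle$ reads
$$\int_Bw(T_jz)\,dz=\int_Bw(z)\,|\det T_j'(z)|\,dz.$$
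Hence $w(T_jz)^2=w(z)^2(\det T_j'(z))^2$ for all $j$. By analytic continuation, this holds throughout the connected set $\mathbb C^d\setminus\Delta$. Since $E1=1$,
$$|w(z)|^{-2}\le m\sum_j|\det T_j'(z)|^2.$$

The summands are the real Jacobians of the $T_j$, and each point is the image of at most $m$ points under these branches. The area formula and (4) give
$$\int_{|z|<r}|w|^{-2}\le m^2\operatorname{vol}\{|z|\le C(1+r)\}=O(r^{2d}).$$
A locally square-integrable rational function on $\mathbb C^d$ has no poles. So $1/w$ is a polynomial, and the mean value inequality shows that it is bounded. Therefore $w=1/m$ and $\det T_j'=\pm1$.

**Step 3: The branches are affine.** Let $X_0$ be the union of the singular sets of $X$ and of the reduced hypersurface $Y$. It has codimension at least two. Near a point of $Y\setminus X_0$, take coordinates with $Y=\{t_1=0\}$. A branched covering is determined by its unbranched part [17]. So near each preimage there are coordinates in which $\pi=(\zeta_1^e,\zeta_2,\dots,\zeta_d)$.

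A branch from a preimage of index $e$ to one of index $e'$ has first component $\zeta_1^{e/e'}$. Its Jacobian is bounded above and below, so $e=e'$ and the branch is holomorphic.

The $T_j$ therefore continue along all paths in $\mathbb C^d\setminus\pi^{-1}X_0$. The removed set has codimension at least two, so its complement is simply connected and the $T_j$ extend to entire maps. By (4) they are affine. They are exactly the affine maps preserving $\pi$, so they form a group $H$. By Step 2, $H$ is real and preserves $\nu$, and $E$ is the average over $H$.

**Step 4: The branches are triangular.** For $g\in R$, we have $\sum_{T\in H}(g\circ T)^i=mE(g^i)\preceq g^i$. By Newton's identities, the elementary symmetric functions $c_i$ of the $g\circ T$ satisfy $c_i\preceq g^i$. If some $h=g\circ T$ had $h\succ g$, then $h^m=\sum_{i\ge1}\pm c_ih^{m-i}\prec h^m$, which is absurd. Taking $g=x_i$ gives $H\le\Gamma$, and $S=S_H$. $\square$

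### A.3 Proof of Theorem 3.2

**Sufficiency.** On a conic slab, $\mathbb E[\xi^j\eta^n\mid\xi]$ is $\xi^jQ^{n/2}/(n+1)$ for even $n$ and $0$ for odd $n$. In both types this is $\preceq\xi^j\eta^n$. The polynomials $\xi^j\eta^n$ form a basis of $R$ with distinct leading monomials, so (2) holds. If $Q$ is symmetric, then $(\xi,\eta)\mapsto(2c-\xi,\eta)$ lies in $\Gamma$. Intersecting two closed sets then gives $\mathbb R[(\xi-c)^2]$.

**Setup for necessity.** A closed set of rank one has the form $\mathbb N\cdot(a,b)$. So $A_S=\mathbb R[p]$, where $p$ has leading monomial $x^ay^b$ and degree $k=a+b\ge1$. We may replace $p$ by any nonconstant affine function of $p$. Write $p(\bar\Omega)=[t_-,t_+]$ and $I=(t_-,t_+)$.

Write $Eg=E_g\circ p$. Let $Z_g$ be the density of the image of $g1_\Omega\,dx\,dy$ under $p$, and put $Z=Z_1\in L^1(I)$. By the coarea formula, for almost every $t$,
$$Z_g(t)=\int_{\Omega\cap\{p=t\}}\frac{g}{|\nabla p|}\,d\mathcal H^1=Z(t)E_g(t).\tag{5}$$
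For polynomial $g$, (2) shows that $E_g$ is a polynomial of degree at most $(\deg g)/k$, and that it is constant if $g\prec p$. We have $xp_x-ap\prec p$ and $yp_y-bp\prec p$. Writing $z=(x,y)$, it follows that for any choice of origin there is a constant $t_*$ with
$$E_{xp_x-yp_y}=(a-b)t+\text{const},\qquad E_{z\cdot\nabla p}=k(t-t_*).\tag{6}$$
Let $D=p_x\partial_y-p_y\partial_x$, a vector field tangent to the level curves.

**Lemma A.1.** *If $g\in C^\infty(\mathbb R^2)$, then $E_g\in C^\infty[t_-,t_+]$.*

*Proof.* Truncating the Chebyshev series of $g$ on a square gives polynomials $g_n$ of degree at most $2^n$ with $\|g-g_n\|_{C(\bar\Omega)}=O(2^{-nr})$ for every $r$. Since $E$ contracts the supremum norm, the polynomials $E_{g_{n+1}}-E_{g_n}$ obey the same bound on $[t_-,t_+]$. By Markov's inequality $\|P'\|_\infty\le C(\deg P)^2\|P\|_\infty$, their series converges with all derivatives. $\square$

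**Step 1: Folds.** Call a point of $\{p=t_0\}$ *ordinary of multiplicity $e$* if exactly one real irreducible factor of $p-t_0$ vanishes there, and this factor has multiplicity $e$ and nonzero gradient at the point. All but finitely many points of each level are ordinary.

Near an ordinary point of $\Omega$ there are coordinates $(\rho,u)$ with $p=t_0\pm\rho^e$. Given smooth $G$ supported near $0$, choose $g$ with $g\,dx\,dy=G(\rho)\chi(u)\,d\rho\,du$, where $\chi$ is a bump of integral one. Then
$$Z_g(t)=\tfrac1e|t-t_0|^{1/e-1}\sum_{\rho:\ t_0\pm\rho^e=t}G(\rho).\tag{7}$$
At an ordinary point inside an arc of $\partial\Omega$ on which $p=t_0$, the same formula holds with $\rho$ restricted to one sign.

At an ordinary point of $\Omega$, take $G=1$ near $0$. On at least one side of $t_0$ we get $Z=c|t-t_0|^{1/e-1}/E_g$ with $c>0$. Since $Z$ is integrable and $E_g$ is smooth, $E_g(t_0)>0$. Taking $G=\rho^2$ near $0$ now shows that $|t-t_0|^{2/e}$ is smooth on that side. So $e\le2$. Call an ordinary point of $\Omega$ with $e=2$ a *fold*.

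Each level $t_0\in I$ has an ordinary point in $\Omega$ of odd multiplicity. Otherwise the sign of $p-t_0$ would extend to a locally constant function on $\Omega$ minus a finite set, which is connected. That point has $e=1$. Hence $Z$ is smooth and positive on $I$, and $Z_g$ is smooth on $I$ for every smooth $g$.

At a fold level $Z$ is unbounded, so this level is $t_-$ or $t_+$. By Crofton's formula the level curves have uniformly bounded length in $\Omega$, so $Z_{z\cdot\nabla p}=k(t-t_*)Z$ is bounded. Any fold level thus equals $t_*$, and *at most one level has folds*.

At the levels $t_\pm$, every ordinary point in $\Omega$ is a fold. So an extreme level without folds meets $\Omega$ in a finite set.

**Step 2: The intermediate levels form a product.** Suppose $z_0\in\Omega$ is a critical point with $t_0=p(z_0)\in I$.

If $z_0$ is isolated in its level, it is a strict local extremum. For a bump $g$ at $z_0$, the continuous function $Z_g$ vanishes on one side of $t_0$. So $\int_{|t-t_0|<\varepsilon}Z_g=o(\varepsilon)$. But $\{|p-t_0|<\varepsilon\}$ contains a disc of radius $c\sqrt\varepsilon$ about $z_0$, a contradiction.

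Otherwise, an arc of regular points of this level ends at $z_0$. Since $|\nabla p|\le C|z-z_0|$, the integral of $1/|\nabla p|$ along the arc diverges. But for $0\le g\le1$ supported in the regular part of $\Omega$, the integral in (5) is continuous in $t$, and so is at most $Z(t_0)$ at $t_0$. This is again a contradiction.

Now consider the boundary. No arc of $\partial\Omega$ lies in a level $t_0\in I$, because the one-sided form of (7) would make $Z_g$ discontinuous. Near a boundary point with $p\in I$, write $\partial\Omega$ as a Lipschitz graph $\beta(s)$, and put $f=p\circ\beta$. Let $g$ be smooth and supported nearby. Stokes' theorem gives $\int_\Omega\psi'(p)Dg=\int_{\partial\Omega}\psi(p)\,dg$ for smooth $\psi$. Therefore
$$Z_{Dg}(t)=\pm\int(g\circ\beta)'(s)\,1_{\{f(s)>t\}}\,ds.\tag{8}$$
The right side is right-continuous, so (8) holds everywhere on $I$.

Suppose $f(s_1)=f(s_2)$ with $s_1<s_2$. Since $f$ is not constant on $[s_1,s_2]$, its maximum or its minimum there is attained only in the interior. The two cases are symmetric because $\int(g\circ\beta)'=0$, so consider a maximum $t_0$. Choose $g\circ\beta$ supported in $(s_1,s_2)$ and equal to $s$ near the maximizers. The integral in (8) is then $0$ for $t\ge t_0$, and at least $(t_0-t)/\operatorname{Lip}f$ just below $t_0$. This contradicts smoothness.

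So $f$ is strictly monotone, and (8) shows that $g(\beta(f^{-1}(t)))$ is smooth in $t$ for every such $g$. Hence $z(t)=\beta(f^{-1}(t))$ is smooth, and $p(z(t))=t$.

Thus $M=\bar\Omega\cap p^{-1}(I)$ is a smooth surface with boundary. The map $p:M\to I$ is proper, and it is a submersion on both $M$ and $\partial M$. Ehresmann's theorem gives $M\cong I\times F$ for a compact one-manifold $F$. Call the finitely many components of $M$ *bands*.

**Step 3: Removing a fold.** Suppose there is a fold. Normalize $p$ so that its level is $t_-=0$, and let $\Phi=\bar\Omega\cap\{p=0\}$. By Step 1, $\sqrt t\,Z_g(t)$ is smooth at $0$ for all smooth $g$.

The set $\Phi$ contains no arc of $\partial\Omega$. Otherwise the one-sided form of (7), with $G=1$ and $G=\rho$ near $0$, would make both $t^{1/e-1/2}$ and $t^{2/e-1/2}$ smooth at $0$. Since $\partial M$ consists of finitely many arcs, $\Phi\cap\partial\Omega$ is finite.

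Also, $\Phi$ has no isolated point. If $z_0$ were one, take a closed disc $B$ about it with $B\cap\Phi=\{z_0\}$. Choose $\delta>0$ with $p\ge\delta$ on $\partial B\cap\bar\Omega$. The part of each band where $p<\delta$ is connected, so it lies inside or outside $B$. The union of $\{z_0\}$ and the bands of the first kind is open and closed in $\bar\Omega\cap\{p<t_+\}$. The latter set is connected, since $\Omega\cap\{p=t_+\}$ is finite. So $\Phi=\{z_0\}$, which contradicts the existence of a fold.

Folds are therefore dense in $\Phi$. Let $q$ be the product of the irreducible factors of $p$ of multiplicity two. Then $q$ vanishes on $\Phi$, so $E_{q^2}(0)=0$. As $E_{q^2}$ is not identically zero, it is not constant, and $\deg q^2\ge k$. Since $q^2$ divides $p$, we may rescale so that $p=q^2$.

For polynomial $g$ we have $|E_{qg}(t)|\le C\sqrt t$, so $q^2$ divides $E(qg)$. In particular the constant $Eq$ is zero, which means that $q$ has a symmetric law. Consequently
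$$\mathbb E[g\mid q]=Eg+E(qg)/q,$$
which is a polynomial $\preceq g$. By Proposition 3.1, $\mathbb R[q]$ comes from a closed set of rank one. It has no folds, because by Step 1 they would lie at $q=\pm\sqrt{t_+}$ and would be folds of $p$ at $t_+$.

It therefore suffices to treat the case without folds, and to show that $p$ is then affine and $\Omega$ is a slab. Applied to $q$, this gives case 2 of the theorem, since $\xi$ has density proportional to $\sqrt Q$ and $q$ has a symmetric law.

Without folds, $\Omega\setminus M$ is finite. So $M$ is connected, and $F$ is a circle or an arc.

**Step 4: $F$ is not a circle.** Suppose it is. The measure in (5) is the time along the flow of $D$, so $E_{Dg}=0$ for all $g$. Taking $g=xy$ and using (6) gives $a=b$. Hence $x^2\prec p$, and $E_{(x-c)^2}$ is a positive constant for every $c$.

We may assume that $p$ increases outwards. Move the ovals inwards along $-\nabla p/|\nabla p|^2$ for as long as possible, beyond $\Omega$ if necessary. This gives regular level ovals for $t\in(t_1,t_+)$, bounding nested closed discs $\Delta_t$. Here $t_1$ is finite, and the ovals accumulate at a critical point as $t\downarrow t_1$.

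Integrals of polynomials over these ovals are analytic in $t$, so $Z_g=ZE_g$ persists. The area satisfies $|\Delta_t|'=Z$. By the divergence theorem and (6), $2|\Delta_t|=k(t-t_*)Z$. Thus $t_*\le t_1$ and $|\Delta_t|=C(t-t_*)^{2/k}$.

The continuum $K=\bigcap_t\Delta_t$ is not a point, since otherwise some $E_{(x-c)^2}$ would tend to zero. So the ovals have diameter bounded below and come arbitrarily close to a zero of the locally Lipschitz field $D$. Their periods $Z$ are therefore unbounded. This forces $t_1=t_*$, so $K$ has zero area and $K=\Delta_t\cap\{p=t_1\}$.

A real algebraic curve has a finite, even number of half-branches at each point [18, §9.5]. Hence $K$ is a finite graph without leaves, and it contains a Jordan curve. The interior of that curve lies in every $\Delta_t$, which contradicts $|K|=0$.

**Step 5: If $F$ is an arc, then $k=1$.** Suppose $k\ge2$. Let $z_\pm(t)$ be the endpoints of the level arc, and let $m(t)$ be their midpoint. By (5), for polynomial $g$,
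$$L_g:=\frac{g(z_+)-g(z_-)}{Z}=E_{Dg}$$
is a polynomial of degree at most $(\deg g+k-2)/k$. For $\deg g=1,2,3,4$, its degree is thus at most $0,1,1,2$.

Linear $g$ give $z_+-z_-=Zv$ for a constant vector $v\ne0$. Choose independent linear forms with $\ell(v)=1$ and $h(v)=0$. Then $L_{h\ell}=h(m)$ and $L_{h^2\ell}=h(m)^2$, so $h(m)$ is constant. With $r=\ell(m)$,
$$L_{\ell^2}=2r,\qquad L_{\ell^3}=3r^2+Z^2/4,\qquad L_{\ell^4}=4rL_{\ell^3}-8r^3.$$
So $r$ is a polynomial with $\deg r^3\le2$, and it is constant too. Then $Z^2$ is affine in $t$. It is not constant, because $p(m+Zv/2)=t$.

Place the origin at the fixed point $m$. The field $z$ is then tangent to $\partial M\subset\mathbb Rv$. The divergence theorem between two levels, together with (6), gives $2Z=(k(t-t_*)Z)'$. Equivalently,
$$k(t-t_*)(Z^2)'=2(2-k)Z^2.$$
Comparing leading coefficients gives $k=4/3$, a contradiction.

**Step 6: The shape.** We may now take $p=\xi$, with $\xi=x$ or $\xi=y+\lambda x$. Each fibre is one segment, carrying the uniform law. Put $\eta=y-Ey$ in the first case and $\eta=x-Ex$ in the second. The segment is $\{\eta^2<Q(\xi)\}$, where $Q=3E_{\eta^2}$.

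In the first case, (2) shows that $Ey$ is affine in $x$ and $\deg Q\le2$. In the second, $x\prec\xi$ and $x^2\prec\xi^2$, so $Ex$ is constant and $\deg Q\le1$. These are types (I) and (II). $\square$

### A.4 Proof of Theorem 3.3

A *sign symmetry* is a pair $(S,U)$, where $S$ is closed and $U$ is an algebra automorphism of $A_S$ with $U\phi_\alpha=\pm\phi_\alpha$. We extend $U$ isometrically to $V_S$. The identity is allowed.

**Lemma A.2.** *$\mathcal G$ is approximable if and only if the following holds for every sign symmetry $(S,U)$ and every $f\in\mathcal K\cap V_S$: we have $\mathcal G(f)\in V_S$, and $\mathcal G(Uf)=U\mathcal G(f)$ whenever $Uf\in\mathcal K$.*

*Proof.* Approximating $\sigma$ by polynomials shows that $U$ commutes with $\sigma$ on $A_S$, and hence on $V_S$. It also fixes $1$ and commutes with each $P_\alpha$. This proves necessity.

For sufficiency, let $\mathcal M$ be the closure of the NOs in $C(\mathcal K;L^2)$. It contains $f\mapsto f$ and $f\mapsto1$, and it is stable under $\sigma$ and each $P_\alpha$. If $\theta$ is Lipschitz and $\theta'(b)\ne0$, then
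$$\frac{\theta(b+\varepsilon u)-\theta(b)}{\varepsilon\theta'(b)}\to u\qquad(\varepsilon\to0)$$
in $L^2$, by dominated convergence. These maps are uniformly Lipschitz, so the convergence is uniform on compact sets.

With $\theta=\sigma$, this lets us equalize depths, so $\mathcal M$ is a vector space. Since $\sigma$ is not affine, some $\theta=\sigma(\cdot+h)-\sigma$ is nonconstant, and it is bounded. So the set $\mathcal M_\infty$ of elements with outputs uniformly bounded in $L^\infty$ is dense in $\mathcal M$. By [16], $\mathcal M_\infty$ is an algebra.

The elements with constant outputs thus form a closed unital subalgebra $\mathcal C\subset C(\mathcal K)$, and $\mathcal C\mathcal M\subset\mathcal M$. Write $f\sim g$ if $\mathcal C$ does not separate $f$ from $g$. By Stone–Weierstrass, $\mathcal C=C(\mathcal K/\!\sim)$. A partition of unity on this compact Hausdorff quotient reduces the problem to approximating $\mathcal G$ on one class.

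Fix $f$. The closure of $\{\Psi(f):\Psi\in\mathcal M\}$ is stable under all $P_\alpha$ and all $\sigma(\cdot+b)$. So it equals $V_S$ for a closed $S$.

Let $g\sim f$. For $\Psi\in\mathcal M_\infty$ we have $P_0(\Psi^2)\in\mathcal C$, so $\|\Psi(f)\|=\|\Psi(g)\|$. Thus $U\Psi(f)=\Psi(g)$ defines a linear isometry on $V_S$ with $Uf=g$. It commutes with each $P_\alpha$, so $U\phi_\alpha=\pm\phi_\alpha$. It commutes with each $\sigma(\cdot+b)$, so by [16] it preserves squares in $A_S$. Hence $(S,U)$ is a sign symmetry.

By hypothesis $\mathcal G(f)\in V_S$, so some $\Psi\in\mathcal M$ has $\|\Psi(f)-\mathcal G(f)\|<\varepsilon$. For every $g\sim f$, the error $\Psi(g)-\mathcal G(g)=U(\Psi(f)-\mathcal G(f))$ has the same norm. $\square$

*Proof of Theorem 3.3.* The stated conditions are instances of those in Lemma A.2, so they are necessary.

For sufficiency, let $(S,U)$ be a sign symmetry and let $f\in\mathcal K\cap V_S$. If $f$ is constant, admissibility gives the conditions of the lemma. Otherwise $S$ has rank $d$ in case (a), and rank one or two in case (b). By Theorems 3.1 and 3.2, $V_S$ consists of the functions invariant under a subgroup of $\Gamma$, or of the functions of $\xi$ with such an invariance. The hypotheses then give $\mathcal G(f)\in V_S$.

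It remains to show that $U$ is composition with an element of $\Gamma$. Its fixed algebra is $A_{S_0}$ for a closed set $S_0$. This algebra contains every $\phi_\alpha^2$ with $\alpha\in S$, so $S_0$ has the same rank as $S$.

Suppose $S_0\ne S$. By the same two theorems, some $T\in\Gamma$ fixes $A_{S_0}$ pointwise and negates some $\phi_\alpha$ with $\alpha\in S\setminus S_0$. For each $\beta\in S\setminus S_0$, we have $\phi_\alpha\phi_\beta\in A_{S_0}$, so $T$ also negates $\phi_\beta$. Thus $Uu=u\circ T$.

Finally, on a conic slab take $\mathcal K=\{\xi\}$ and $\mathcal G(\xi)=\phi_{(2,2)}$. This operator is admissible, but its output is not a function of $\xi$. So universality fails. $\square$

### A.5 Proof of Proposition 3.2

Let $\tilde\phi_\alpha$ be the monic multiple of $\phi_\alpha$. For $\alpha\ne0$, put $c_{\alpha,j}=\int_\Omega\tilde\phi_\alpha^2\tilde\phi_{e_j}\,dx$. This is a rational function of the moments of $\Omega$ of degree at most $n=2|\alpha|+1$. The coefficients of $\tilde\phi_\alpha$ and $\tilde\phi_{e_j}$ involve only moments of degree below $n$. So the moment of $x^{2\alpha+e_j}$ enters with coefficient one, and the rational function is nonzero.

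The condition $c_{\alpha,j}\ne0$ is open. To see that it is dense, first deform $\partial\Omega$ slightly through finitely many generic points, so that no nonzero polynomial of degree at most $n$ vanishes on it. This is possible for $d\ge2$. The first variation of the moments under a normal displacement $h$ is $(\int_{\partial\Omega}x^\beta h)_{|\beta|\le n}$, and this map is now onto. Small deformations therefore fill an open set of moment vectors, on which $c_{\alpha,j}$ cannot vanish identically.

Suppose all $c_{\alpha,j}$ are nonzero. If a closed set contains some $\alpha\ne0$, then its algebra contains $\phi_\alpha^2$, so the set contains every $e_j$ and equals $\mathbb N^d$. The fixed algebra of a sign symmetry of $\mathbb N^d$ has full rank, so that symmetry is the identity. Lemma A.2 gives the last assertion.

This proves the proposition for $d\ge2$, and it should be read with that restriction. For $d=1$, every interval has the closed set $2\mathbb N$, and Theorems 3.1 and 3.3(a) give the complete answer. $\square$
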